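# A Short Proof of the Stability of Stationary Points in Stochastic Multiobjective Optimization with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Liang showed that the M-stationary points of a stochastic multiobjective optimization problem with complementarity constraints (SMOPCC) are stable under changes of the probability measure, and that their sample average approximations (SAA) converge exponentially fast. We derive both results from one elementary covering lemma. As in the original analysis, the decision set is compact and convex and the multipliers are bounded. Stability then needs an integrable bound on the constraint functions and the gradients, and the exponential rate needs an exponential moment of that bound. The proof of the rate uses no metric regularity, no Hölder continuity and no uniform large deviation theorem. We also show that the metric regularity assumed in the original results can never hold, and we correct the accompanying theorem on optimal solutions.

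**Key words:** *SMOPCC, stability, M-stationary points, sample average approximation, finite covering.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31.*

## 1 Introduction

A decision maker with several objectives often has to respect an equilibrium whose data are uncertain. A model for this situation is the SMOPCC

$$\begin{array}{ll}\min & \mathbb E_P[f(z,\xi)]\\ \text{s.t.} & z\in Z,\quad 0\le \mathbb E_P[G(z,\xi)]\perp \mathbb E_P[H(z,\xi)]\ge 0,\end{array}\tag{1.1}$$

where $Z\subset\mathbb R^n$, the random vector $\xi$ has law $P$, and $f,G,H$ take values in $\mathbb R^s,\mathbb R^m,\mathbb R^m$ with $m\ge1$. Minimization is in the Pareto sense. Since $P$ is usually replaced by an approximation, one needs to know how the stationary points respond.

Lin, Zhang and Liang [5] wrote the stationarity conditions of (1.1) as a constrained system and studied its SAA. Liu and Liang [6] treated general perturbations. Their main result is the stability theorem for M-stationary points [6, Theorem 3.6], together with the exponential bound for the SAA [6, Theorem 4.2]. The former is deduced from the theory of Liu, Römisch and Xu [7] for set-valued integrands. The latter adds metric regularity, a comparison of pseudometrics, and six applications of the uniform large deviation theorem of Shapiro and Xu [8].

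The shortest earlier route known to us is the one developed for stochastic variational inequalities and generalized equations; see Xu [11] and Chen, Shapiro and Sun [2]. It already avoids metric regularity, and it has two stages. A subsequence argument shows that the residual is bounded away from zero off a neighborhood of the solution set. A uniform large deviation theorem then controls the sampling error. That theorem needs its own proof, using a net, a modulus of continuity of the integrand, and tail bounds both at the net points and for the modulus. More recently, Le [4] obtained qualitative stability for set-valued integrands under weak convergence of measures.

Here one step replaces both stages. A point that does not solve the stationarity system violates a single scalar inequality, and the same inequality excludes a whole neighborhood of that point. Finitely many scalar expectations therefore exclude any compact set of non-solutions, and no uniform approximation of the integrand is needed. Taking a supremum over a small ball inside the expectation is Wald's device [10]. Its combination with Chernoff's bound [3] is familiar from likelihood theory; see, e.g., [1]. Our part is to apply it to the variational inequality form of the stationarity system.

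For compact convex $Z$, the paper contains the following.

1. We prove all three conclusions of [6, Theorem 3.6], for bounded multipliers and integrably bounded data. The Lipschitz estimate needs only metric subregularity (Theorem 3.3).

2. We prove the bound of [6, Theorem 4.2] for every sample size, assuming only bounded multipliers and one exponential moment (Theorem 4.1). As in that theorem, the constants are not explicit.

3. We show that the metric regularity hypothesis of [6] is never satisfied (Proposition 3.5), so weakening it is necessary. We also show that the theorem on optimal solutions [6, Theorem 3.5] is false as stated, and prove a corrected version.

Section 2 sets up the stationarity system and proves the covering lemma. Section 3 deals with general perturbations and Section 4 with sampling. The main argument consists of the proofs of Lemma 2.1, Theorem 3.3 and Theorem 4.1.

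## 2 Preliminaries

Norms are Euclidean, and $\circ$ is the componentwise product. We write $d(x,A)$ for the distance from $x$ to $A$, and $\mathbb D(A,A'):=\sup_{x\in A}d(x,A')$. An infimum over the empty set is $+\infty$.

Throughout, $Z$ is nonempty, convex and compact. Compactness is also used in the proofs of [6]. The normal cone of $Z$ at $z$ is $\mathcal N_Z(z)$. The functions $f,G,H$ are continuously differentiable in $z$ and measurable in $\xi$, and $\nabla$ is the transposed Jacobian in $z$. Put

$$\kappa(\xi):=\max_{z\in Z}\|(\nabla f,\nabla G,\nabla H,G,H)(z,\xi)\|.$$

We consider only probability measures $Q$, including $P$, for which $\mathbb E_Q[\kappa]<\infty$. We abbreviate $\mathbb E_Q[f(z,\xi)]$ to $f_Q(z)$, and likewise for $G$ and $H$.

### 2.1 Optimal solutions and stationary points of SMOPCC

Let $\mathcal F(Q)$ be the feasible set of (1.1) with $Q$ in place of $P$. Let $S_o(Q)$ and $\bar S_o(Q)$ be the sets of Pareto and weak Pareto solutions, and put $\vartheta(Q):=f_Q(S_o(Q))$.

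A point $z\in\mathcal F(Q)$ is *M-stationary*, written $z\in S_s(Q)$, if there are $\tau\ge0$ with $\tau^T\mathbf 1=1$ and $u,v\in\mathbb R^m$ such that

$$\begin{gathered}0\in\mathbb E_Q[\nabla f(z,\xi)\tau-\nabla G(z,\xi)u-\nabla H(z,\xi)v]+\mathcal N_Z(z),\\ u\circ G_Q(z)=v\circ H_Q(z)=0,\\ \min(u_i,v_i)>0\ \text{ or }\ u_iv_i=0\quad(i=1,\dots,m).\end{gathered}\tag{2.1}$$

### 2.2 Stochastic generalized equations

We use the reformulation of [5, 6]. Let $\mathcal W$ be the set of $w=(\tau,a,b,c_1,c_2,c_3,c_4,u,v)$ with $\tau\in\mathbb R^s_+$, $a,b,c_1,\dots,c_4\in\mathbb R^m_+$ and $u,v\in\mathbb R^m$. For $x=(z,w)\in Z\times\mathcal W$, set

$$\begin{aligned}\Phi(x,\xi):=\big(&\nabla f(z,\xi)\tau-\nabla G(z,\xi)u-\nabla H(z,\xi)v,\ \ \tau^T\mathbf 1-1,\\ &a-G(z,\xi),\ \ b-H(z,\xi),\ \ a^Tb,\ \ u\circ a,\ \ v\circ b,\\ &c_1-u\circ v,\ \ c_3^Tc_4,\ \ c_2-c_3-u,\ \ c_2-c_4-v\big)\in\mathbb R^n\times\mathbb R^k,\end{aligned}$$

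where $k=7m+3$. Define

$$\Upsilon_Q(x):=\mathbb E_Q[\Phi(x,\xi)]+\mathcal N_Z(z)\times\{0\},\qquad \Sigma(Q):=\{x\in Z\times\mathcal W:0\in\Upsilon_Q(x)\}.$$

Setting the last four blocks of $\Phi$ to zero forces

$$c_1=u\circ v,\qquad c_2=\max(u,v),\qquad c_3=c_2-u,\qquad c_4=c_2-v.\tag{2.2}$$

These vectors are nonnegative exactly when the last line of (2.1) holds. The other blocks express feasibility and the remaining conditions, with $a=G_Q(z)$ and $b=H_Q(z)$. Hence $S_s(Q)$ is the projection of $\Sigma(Q)$ onto $Z$.

The next lemma uses only two properties of $\Phi$. It is continuous in $x$, and on each compact set its norm is at most a constant times $1+\kappa(\xi)$. Write $r(x):=d(0,\Upsilon_P(x))$ for the residual.

**Lemma 2.1.** *Let $K\subset Z\times\mathcal W$ be compact and disjoint from $\Sigma(P)$. Then:*

(i) *There are measurable real functions $h_1,\dots,h_J$ of $\xi$, bounded in absolute value by a constant times $1+\kappa$, such that $\mathbb E_P[h_j]<0$ for all $j$ and, for every $Q$,*
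$$\Sigma(Q)\cap K\ne\emptyset\quad\Longrightarrow\quad\mathbb E_Q[h_j]\ge0\ \text{ for some }j.$$

(ii) $\inf_K r>0$.

*Proof.* For $y\in Z$ and $\eta\in\mathbb R^k$, put $p(x):=(y-z,\eta)$. By the definition of the normal cone, $x\in\Sigma(P)$ if and only if $p(x)^T\mathbb E_P[\Phi(x,\xi)]\ge0$ for all $(y,\eta)$.

Given $\bar x\in K$, choose $(y,\eta)$ for which this inequality fails at $\bar x$, and let

$$h(\xi):=\max\{p(x)^T\Phi(x,\xi):x\in K,\ \|x-\bar x\|\le\delta\}.$$

This function is measurable, being a supremum over a countable dense subset. Its absolute value is at most a constant times $1+\kappa$, uniformly in $\delta$. As $\delta\downarrow0$, it tends to $p(\bar x)^T\Phi(\bar x,\xi)$. By dominated convergence, we can fix $\delta>0$ with $\mathbb E_P[h]<0$.

Finitely many of the resulting open balls cover $K$. Let $p_j,h_j$ belong to the $j$-th ball. If $x\in K$ lies in that ball, then $p_j(x)^T\nu\le0$ for all $\nu\in\mathcal N_Z(z)\times\{0\}$. Therefore

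$$p_j(x)^T\zeta\le\mathbb E_Q[h_j]\qquad\text{for all }\zeta\in\Upsilon_Q(x).$$

Taking $\zeta=0$ gives (i). Taking $Q=P$ gives $\|\zeta\|\ge-\mathbb E_P[h_j]/\max_K\|p_j\|>0$, which proves (ii). □

## 3 Stability of SMOPCC

### 3.1 Optimal solutions

This subsection is not used later. In it, $f_Q$ is assumed finite, and hence continuous on $Z$. Measures are compared by the uniform distance $\mathbf D_o(Q,P)$ between $(f_Q,G_Q,H_Q)$ and $(f_P,G_P,H_P)$ on $Z$. Let $e_Q$ be either $\|\min(G_Q,H_Q)\|$ or $\|(-G_Q,-H_Q,G_Q\circ H_Q)_+\|$.

Theorem 3.5 of [6] assumes, for $Q$ near $P$, the error bound

$$d(z,\mathcal F(Q))\le\mu\,e_Q(z)\tag{3.1}$$

at the points of $Z$ within a fixed distance of $\mathcal F(Q)$. It asserts that $S_o$ and $\vartheta$ are lower semi-continuous at $P$, and continuous there if $S_o(P)=\bar S_o(P)$. With the usual meaning of these terms, the assertions fail.

**Example 3.1.** Let $Z=[0,1]$, $s=m=1$, $H=1$, $|\xi|\le0.1$ and $\mathbb E_P[\xi]=0$. Put $t=\mathbb E_Q[\xi]$. In both cases below, $\mathbf D_o(Q,P)=|t|$ and $S_o=\bar S_o$.

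(a) Take $G=0$ and $f=\xi z$. Then $\mathcal F(Q)=Z$, so (3.1) holds everywhere. But $S_o(P)=[0,1]$, while $S_o(Q)=\{0\}$ for $t>0$. Thus $S_o$ is not lower semi-continuous.

(b) Take $G=z(1+\xi-z)$ and $f=-z$. Then $\mathcal F(Q)=\{0,1+t\}\cap Z$ and $e_Q(z)=z|1+t-z|$ for the first residual. So (3.1) holds with $\mu=2$ within distance $1/4$ of $\mathcal F(Q)$. But $S_o(P)=\{1\}$, while $S_o(Q)=\{0\}$ for $t>0$. Neither $S_o$ nor $\vartheta$ is upper or lower semi-continuous.

Once (3.1) is imposed on $\mathcal F(P)$, the classical argument for parametric multiobjective problems (cf. [9]) gives every assertion except the one refuted by (a).

**Proposition 3.2.** *Suppose that $\mathcal F(P)\neq\emptyset$ and that (3.1) holds for all $z\in\mathcal F(P)$ and all $Q$ near $P$. Then $\vartheta$ is lower semi-continuous at $P$. If also $S_o(P)=\bar S_o(P)$, then $S_o$ is upper semi-continuous and $\vartheta$ is continuous at $P$.*

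*Proof.* Let $\mathbf D_o(Q_l,P)\to0$. By uniform convergence, cluster points of a sequence $z_l\in\mathcal F(Q_l)$ lie in $\mathcal F(P)$. By (3.1), each $y\in\mathcal F(P)$ is a limit of points $y_l\in\mathcal F(Q_l)$.

Given $y\in S_o(P)$, let $z_l$ minimize $\mathbf 1^Tf_{Q_l}$ over $\{z\in\mathcal F(Q_l):f_{Q_l}(z)\le f_{Q_l}(y_l)\}$. Then $z_l\in S_o(Q_l)$. Each cluster point $z$ satisfies $f_P(z)\le f_P(y)$, so equality holds. Thus $f_{Q_l}(z_l)\to f_P(y)$, which proves the first claim.

Now let $z_l\in S_o(Q_l)$ tend to $z$. If some $y\in\mathcal F(P)$ had $f_P(y)<f_P(z)$ in every component, then $y_l$ would dominate $z_l$ for large $l$. Hence $z\in\bar S_o(P)$. The remaining claims follow by compactness of $Z$. □

### 3.2 Stationary points

For a compact set $\mathcal W^*\subset\mathcal W$, put $X:=Z\times\mathcal W^*$ and

$$\mathbf D_s(Q,P):=\max_{x\in X}\|\mathbb E_Q[\Phi(x,\xi)]-\mathbb E_P[\Phi(x,\xi)]\|.$$

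Since $\Phi$ is single-valued, this equals the pseudometric defined in [6] through support functions. The growth function of [7] and its generalized inverse are

$$R(\epsilon):=\inf\{r(x):x\in X,\ d(x,\Sigma(P))\ge\epsilon\},\qquad \rho(t):=\sup\{\epsilon\ge0:R(\epsilon)\le t\}.$$

**Theorem 3.3.** *Suppose that $\emptyset\ne\Sigma(Q)\subset X$ for all $Q$ in a neighborhood $U_P$ of $P$. Then, for $Q\in U_P$:*

(i) *$R(\epsilon)>0$ for all $\epsilon>0$, $\rho(t)\to0$ as $t\downarrow0$, and*
$$\mathbb D(S_s(Q),S_s(P))\le\mathbb D(\Sigma(Q),\Sigma(P))\le\rho(\mathbf D_s(Q,P)).$$

(ii) *If $\mathbf D_s(Q,P)<R(\epsilon)$, both deviations in* (i) *are at most $\epsilon$.*

(iii) *Suppose that $x^*\in\Sigma(P)$ has a neighborhood $U$ with $d(x,\Sigma(P))\le\alpha r(x)$ for all $x\in U\cap X$ (metric subregularity). Then*
$$d(z,S_s(P))\le d(x,\Sigma(P))\le\alpha\mathbf D_s(Q,P)\qquad\text{for }x=(z,w)\in\Sigma(Q)\cap U.$$
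*If moreover $x^*$ is isolated in $\Sigma(P)$, then $\|x-x^*\|\le\alpha\mathbf D_s(Q,P)$ for $x\in\Sigma(Q)$ close to $x^*$.*

*Proof.* Lemma 2.1(ii), applied to $K=\{x\in X:d(x,\Sigma(P))\ge\epsilon\}$, gives $R(\epsilon)>0$. Since $R$ is nondecreasing, $\rho(t)\le\epsilon$ whenever $t<R(\epsilon)$.

If $x\in\Sigma(Q)$, then $\mathbb E_P[\Phi(x,\xi)]-\mathbb E_Q[\Phi(x,\xi)]\in\Upsilon_P(x)$. Hence, as in [7],

$$R\big(d(x,\Sigma(P))\big)\le r(x)\le\mathbf D_s(Q,P).$$

Projection onto $Z$ does not increase distances, so (i) and (ii) follow. The second inequality also gives (iii), because $d(x,\Sigma(P))=\|x-x^*\|$ near an isolated solution $x^*$. □

**Remark 3.4.** Theorem 3.3 contains [6, Theorem 3.6].

(i) Our hypothesis is condition (a′) there. Conditions (b′) and (c′) bound the gradients and the constraint functions, so they make $\kappa$ bounded.

(ii) The estimate in [6] is $R^{-1}(2\mathbf D_s(Q,P))$, where $R^{-1}(t):=\min\{\epsilon:R(\epsilon)=t\}$. This minimum need not exist, since $R$ may jump. Whenever $R^{-1}(2t)$ exists, monotonicity gives $\rho(t)\le R^{-1}(2t)\le\rho(2t)$. So the estimate of [6] and the convergence $R^{-1}(t)\to0$ both follow. If $R$ is instead defined with $d(z,S_s(P))$, the same proof bounds $\mathbb D(S_s(Q),S_s(P))$.

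(iii) Metric regularity at $x^*$ for $0$ means that $d(x,\Upsilon_P^{-1}(y))\le\alpha\,d(y,\Upsilon_P(x))$ for all $(x,y)$ near $(x^*,0)$. The case $y=0$ is subregularity. Strong metric regularity implies in addition that $x^*$ is isolated.

Subregularity does occur. Take $Z=[-1,1]$, $f=z$, $G=z-\xi$, $H=1$ and $\mathbb E_P[\xi]=0$. The unique solution has $z=0$, and the Jacobian of $\mathbb E_P[\Phi]$ there is injective. Metric regularity, which is assumed in [6, Theorems 3.6(iii) and 4.2], does not occur.

**Proposition 3.5.** *The mapping $\Upsilon_P$ is not metrically regular for $0$ at any $x^*=(z^*,w^*)\in\Sigma(P)$. This holds whether or not $w$ is confined to $\mathcal W$.*

*Proof.* Consider the blocks $\Theta(w):=(a^Tb,\ u\circ a,\ v\circ b)$ of $\Phi$, which vanish at $w^*$. We claim that the gradients of their components at $w^*$ are linearly dependent.

If $(a_i,u_i)=0$ or $(b_i,v_i)=0$ for some $i$, one of these gradients is zero. Otherwise, $a_i>0$ implies $b_i=0$ and $v_i\ne0$, so $\nabla(a_ib_i)=(a_i/v_i)\nabla(v_ib_i)$. The case $b_i>0$ is symmetric, and $\nabla(a_ib_i)=0$ if $a_i=b_i=0$. Summing over $i$ expresses $\nabla(a^Tb)$ through the other gradients.

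So there is a unit vector $e$ with $e^T\Theta(w)=O(\|w-w^*\|^2)$. Metric regularity would provide, for small $t>0$, points $w_t$ with $\Theta(w_t)=te$ and $\|w_t-w^*\|=O(t)$. Then $t=O(t^2)$, a contradiction. □

## 4 Empirical Probability Measure

Let $\xi^1,\xi^2,\dots$ be independent with law $P$, and let $P^N$ be the empirical measure of the first $N$ of them. The SAA problem is (1.1) with $P^N$ in place of $P$. For $B>0$, let $S_s^B(P^N)$ be the set of its M-stationary points that admit multipliers with $\|(u,v)\|\le B$.

**Theorem 4.1.** *Suppose that $\mathbb E_P[e^{t\kappa}]<\infty$ for some $t>0$. Then for all $B,\epsilon>0$ there are $C,\beta>0$ such that*

$$\operatorname{Prob}\{d(z,S_s(P))\ge\epsilon\ \text{ for some }z\in S_s^B(P^N)\}\le Ce^{-N\beta}\qquad\text{for all }N\ge1.\tag{4.1}$$

*Proof.* Put $h_0:=\kappa-\mathbb E_P[\kappa]-1$, and suppose that $\mathbb E_{P^N}[h_0]<0$. Then each $z\in S_s^B(P^N)$ extends to some $(z,w)\in\Sigma(P^N)$ with $\|w\|\le B'$, where $B'$ depends neither on $N$ nor on the sample. Indeed, $\tau$ lies in the simplex, $\|(a,b)\|\le\mathbb E_P[\kappa]+1$, and the $c_i$ are given by (2.2).

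The set

$$K:=\{(z,w)\in Z\times\mathcal W:\|w\|\le B',\ d(z,S_s(P))\ge\epsilon\}$$

is compact and disjoint from $\Sigma(P)$. Let $h_1,\dots,h_J$ be given by Lemma 2.1(i). The event in (4.1) is then contained in

$$\bigcup_{j=0}^J\{h_j(\xi^1)+\dots+h_j(\xi^N)\ge0\}.$$

Each function $\varphi_j(t):=\mathbb E_P[e^{th_j}]$ is finite near $0$, with $\varphi_j(0)=1$ and $\varphi_j'(0)=\mathbb E_P[h_j]<0$. Choose $t_j>0$ with $\varphi_j(t_j)<1$. By Markov's inequality and independence, the $j$-th event has probability at most $\varphi_j(t_j)^N$. Thus (4.1) holds with $C=J+1$ and $e^{-\beta}=\max_j\varphi_j(t_j)$. □

The proof bounds the event by a measurable one, so (4.1) also holds for outer probability.

**Remark 4.2.** Theorem 4.1 contains [6, Theorem 4.2]. Assumption 4.1 of [6] says that each entry $\theta$ of $(\nabla f,\nabla G,\nabla H,G,H)$ satisfies

$$|\theta(z,\xi)-\theta(z',\xi)|\le\kappa_2(\xi)\|z-z'\|^{\gamma_2},$$

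and that $\theta(z,\xi)$ and $\kappa_2(\xi)$ have moment generating functions that are finite near zero. Fixing $z_0\in Z$, we get

$$\kappa(\xi)\le\sum_\theta\big(|\theta(z_0,\xi)|+\kappa_2(\xi)(\operatorname{diam}Z)^{\gamma_2}\big).$$

By Hölder's inequality, $\kappa$ has an exponential moment. The constant $\lambda$ in [6, Theorem 4.2] is defined through bounds $u^*,v^*$ on the multipliers of the SAA stationary points $z^N$. Applying (4.1) with any $B>u^*+v^*$, and with $\lambda\epsilon$ in place of $\epsilon$, gives

$$\operatorname{Prob}\{d(z^N,S_s(P))\ge\lambda\epsilon\}\le C(\epsilon)e^{-N\beta(\epsilon)}.$$

This is the assertion of that theorem, without its regularity hypothesis.

**Remark 4.3.** The bound on the multipliers cannot simply be dropped. Take $Z=[-1,1]$, $f=z$, $G=\xi z$, $H=1$ and $\xi$ standard normal. Then $S_s(P)=\{-1\}$. Yet $0\in S_s(P^N)$ almost surely, with $u=1/\mathbb E_{P^N}[\xi]$.

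The bound can, however, be replaced by a constraint qualification. Suppose that at no $z\in\mathcal F(P)$ does (2.1) hold for $Q=P$ with $\tau=0$ and $(u,v)\ne0$. Replace the block $\tau^T\mathbf 1-1$ of $\Phi$ by $\tau^T\mathbf 1+\|(u,v)\|-1$. Lemma 2.1 still applies. Since (2.1) is invariant under positive scaling of $(\tau,u,v)$, every $z\in S_s(P^N)$ extends to a solution of the new system for $P^N$ with $\|(u,v)\|\le1$. Every solution of the new system for $P$ has $\tau\ne0$, so its $z$-component lies in $S_s(P)$. The proof of Theorem 4.1 therefore gives (4.1) for the whole set $S_s(P^N)$.
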